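\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{co}{Corollary}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\F}{\mathbf F_2}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\MN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\RM}{\operatorname{RM}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{On the Memory Required to Improve the Weight Spectrum of Reed-Muller Codes by Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense random pre-transformation of the Reed-Muller (RM) code of length $2^m$, order $r$ and distance $d=2^{m-r}$ is known to leave about $2^{(2^{k+2}-1)r}$ codewords of weight at most $2^kd$ on average. Polarization-adjusted convolutional (PAC) codes replace the dense matrix by a shift register. We ask how many memory cells the register needs to give the same reduction, for fixed $k\ge0$ and $r/m$ bounded away from $0$ and $1$. A feedforward register needs $\Omega(d)$ cells, because a short one always leaves a large RM code inside the PAC code. If feedback is also allowed, $\Theta(m^{k+1})$ cells are necessary and sufficient. This much memory brings the count within a factor $1+o(1)$ of the minimum over all upper-triangular pre-transformations.
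\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve capacity under successive cancellation decoding. At finite lengths, list decoding \cite{tv} brings them close to maximum-likelihood performance, which is in turn limited by their low-weight codewords. Ar{\i}kan's PAC codes \cite{pac} address this by placing a rate-one convolution before the polar transform, and they work particularly well with the information set of an RM code.

A convolution is a special upper-triangular pre-transformation, so it cannot decrease the minimum distance \cite{lzg}. The average spectrum for a matrix with independent uniform entries above the diagonal was computed in \cite{avg}. Li, Ye, Zhang, Wang, Yan and Ma \cite{li} then found its asymptotics for RM codes whose order $r$ is proportional to $m$. The number of minimum-weight codewords falls from $2^{\Theta(m^2)}$ to $2^{3r+O(\log r)}$, and the number with weight at most $2^kd$ falls to $2^{(2^{k+2}-1)r+O(\log r)}$. They offer this as a partial explanation of the performance of PAC codes. Their matrix, however, remembers the whole past of the input, whereas the convolution in \cite{pac} remembers six bits. How much memory does the improvement require?

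The closest earlier results concern codewords that no pre-transformation removes. Rowshan and Yuan \cite{ry} studied the cosets on which precoding has no effect, and Dr\u{a}goi and Rowshan \cite{dr} described monomial subcodes that always remain. Zunker, Geiselhart and ten Brink \cite{zunker} proved a lower bound of order $2^{3r}$ on the number of minimum-weight codewords, and found good polynomials by computer search. This bound does not depend on the memory. Convolutions with feedback were used by Tonnellier and Gross \cite{tg} to make PAC codes systematic. We know of no earlier determination of the growth of the required memory.

In this paper we answer the question for fixed $k$ and $r/m$ bounded away from $0$ and $1$. Every feedforward convolution of memory $\nu\le d$ leaves at least $(d/\nu)^r$ minimum-weight codewords, and for $r\le m/2$ this is the typical count up to a factor $2^{O(m)}$. Hence a feedforward register needs $\Omega(d)$ cells. With feedback, the least memory that gives the improvement up to weight $2^kd$ is $\Theta(m^{k+1})$. For the minimum-weight codewords of a code of rate $1/2$ and length $N$, feedback thus lowers the required memory from $\Omega(\sqrt N)$ to $\Theta(\log N)$. The advantage of recursive encoders in turbo codes \cite{turbo} is a familiar analogue.

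Section II describes the codes by polynomials in one variable. Section III states the results, first for feedforward convolutions and then for general ones, and Section IV concludes. The two longer proofs are in the appendices.

\section{Background}
\subsection{RM Codes in One Variable}
Let $N=2^m$ and $F_N=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$, with rows and columns numbered from $0$. We identify a binary word $(c_i)$ with the polynomial $\sum_ic_ix^i$, and write $|c|$ for its Hamming weight. Put $D=1+x$. Row $i$ of $F_N$ is then $D^i$. When $n=2^t$ we have $D^n=1+x^n$, and the words of length $n$ form the ring $\W_t=\F[x]/(D^n)$. Words are always represented by polynomials of degree less than their length.

Let $\wt(i)$ be the number of ones in the binary expansion of $i$. The RM code of length $2^t$ and order $j$ is
\[
\RM(t,j)=\operatorname{span}\{D^i:\ i<2^t,\ \wt(i)\ge t-j\}.
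\]
The indices appearing here are the information indices, and the others are frozen. The codewords are the Boolean functions of degree at most $j$ in the bits of the position. The number of minimum-weight codewords is $2^j$ times a Gaussian binomial coefficient \cite[Ch.~13]{ms}, and so it is at least
\begin{equation}\label{eq:rmcount}
2^{j(t-j+1)}.
\end{equation}
Let $\ord c$ be the largest $i$ such that $D^i$ divides $c\neq0$. Massey, Costello and Justesen \cite{mcj} proved that
\begin{equation}\label{eq:mcj}
|c|\ge 2^{\wt(\ord c)}.
\end{equation}

\subsection{Pre-Transformed RM Codes}
Let $T$ be an upper-triangular binary matrix with unit diagonal. The pre-transformed RM code is spanned by the rows of $TF_N$ at the information indices of $\RM(m,r)$. Throughout, $2\le r\le m-2$, $\rho=m-r$ and $d=2^\rho$. We write $A(w)$ for the number of nonzero codewords of weight at most $w$. By \eqref{eq:mcj}, the distance is at least $d$.

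The information rows among the last $2^{r+2}$ rows span the $d/4$-fold repetition of a pre-transformed $\RM(r+2,r)$. That code has even weights, distance at least $4$ and redundancy $r+3$, so it is an extended Hamming code. Let $H_k$ be its number of nonzero words of weight at most $2^{k+2}$. For every $T$, and for fixed $k$,
\begin{equation}\label{eq:ham}
A(2^kd)\ge H_k=\Theta\bigl(2^{(2^{k+2}-1)r}\bigr).
\end{equation}
For $k=0$ this is the bound of \cite{zunker}. The exponent is the one obtained for dense random $T$ in \cite{li}.

\subsection{Convolutional Pre-Transformations}
A \emph{convolution of memory at most $\nu$} is a power series
\[
g=p/q\in\F[[D]],\qquad \deg p,\ \deg q\le\nu,\qquad p\equiv q\equiv1\pmod D.
\]
It is realized by a shift register with $\nu$ cells, and $T$ is the Toeplitz matrix of its coefficients in $D$. It is \emph{feedforward} if $q=1$, as in \cite{pac}. The resulting PAC code is $g\cdot\RM(m,r)\subseteq\W_m$. A related description of PAC codes by cyclic shifts is due to Moradi \cite{moradi}. The degree and the irreducibility of a polynomial are the same in the variables $x$ and $D$.

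\section{The memory and the number of low-weight codewords}
\subsection{Notations and definitions}
Logarithms are to base $2$, and $\log^+y=\max\{0,\log y\}$. For a rational function $f$, we write $\lfloor f\rfloor$ for its polynomial part. Given $g$, put
\[
\C_{j,e}=g\cdot\RM(j+e,j),\qquad R(j,e)=\sum_{l<e}\binom{j+e}{l}.
\]
The code $\C_{j,e}$ has length $2^{j+e}$, distance at least $2^e$ and redundancy $R(j,e)$. We let $\C_{j,-1}$ be the whole space. The PAC code is $\C_{r,\rho}$. Note that $\C_{j-1,e}\subseteq\C_{j,e-1}$ and
\begin{equation}\label{eq:pascal}
R(j,e)=R(j-1,e)+R(j,e-1).
\end{equation}

A word $c\in\W_{t+1}$ has two halves, $c=(c_0,c_1)$. Its \emph{fold} is $c_0+c_1$, which is its reduction modulo $D^{2^t}$. Folding does not increase weight. The \emph{repetitions} of $a$ are $a$, $(a,a)$, $(a,a,a,a)$, and so on.

For $a\in\W_t$ and $n=2^t$, let $v\in\W_t$ satisfy $a\equiv gv\pmod{D^n}$. The \emph{state} of $a$ is the polynomial
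\begin{equation}\label{eq:state}
\sigma(a)=(qa+pv)/D^n.
\end{equation}
It has degree less than $\nu$ and is linear in $a$. Repetition does not change it, because $(a,a)=D^na$.

\begin{Le}\label{le:split}
Let $j\ge1$ and $e\ge0$, and let $c=(c_0,c_1)\in\W_{j+e}$ have fold $a$. Then $c\in\C_{j,e}$ if and only if
\[
a\in\C_{j-1,e}\quad\text{and}\quad c_1+\sigma(a)/q\in\C_{j,e-1}.
\]
The same holds with $c_0$ in place of $c_1$.
\end{Le}
\begin{proof}
Let $n$ be the length of $a$. Since $c=a+D^nc_1$, \eqref{eq:state} gives
\begin{equation}\label{eq:split}
(a+D^nc_1)/g=v+D^n\bigl(c_1+\sigma(a)/q\bigr)/g.
\end{equation}
The first claim follows from $\wt(n+i)=\wt(i)+1$ for $i<n$. The second follows from $a\in\C_{j,e-1}$.
\end{proof}

If $g$ is a uniformly random unit of $\W_{j+e}$ and $c\ne0$, then $c/g$ is uniform among the words with the same $\ord$ as $c$. Let $\pi_{j,e}(c)$ be the probability that $c\in\C_{j,e}$ in this model. It is zero if $\ord c$ is frozen. Otherwise it is $2^{-f}$, where $f$ is the number of frozen indices above $\ord c$. In particular, if $c$ has fold $a\ne0$, then
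\begin{equation}\label{eq:pi}
\pi_{j,e}(c)=2^{-R(j,e-1)}\pi_{j-1,e}(a).
\end{equation}
This is the recursion underlying the averages in \cite{avg,li}.

\subsection{Low-weight codewords under feedforward convolutions}
We first show that a feedforward convolution of memory $\nu$ leaves an RM code of the same order in all but $\lceil\log\nu\rceil$ of the variables.

\begin{theo}\label{th:embed}
Let $g$ be feedforward of memory at most $2^s$, where $0\le s\le\rho$. Up to a permutation of coordinates, $\C_{r,\rho}$ contains the $2^s$-fold repetition of $\RM(m-s,r)$. In particular,
\[
\log A(d)\ge r(\rho-s+1).
\]
\end{theo}
\begin{proof}
Put $L=2^s$. The polynomial $gD^{L-1}$ has degree less than $2L$. Modulo $D^L=x^L+1$ it equals $D^{L-1}=1+x+\dots+x^{L-1}$. Hence
\[
gD^{L-1}=\sum_{i<L}x^{i+\epsilon_iL},\qquad\epsilon_i\in\{0,1\}.
\]
If $f\in\RM(m-s,r)$, then $D^{L-1}f(x^L)\in\RM(m,r)$, because $\wt(Li+L-1)=\wt(i)+s$. On the positions congruent to $i$ modulo $L$, the codeword $gD^{L-1}f(x^L)$ is $f$ cyclically shifted by $\epsilon_i$. This proves the first claim, and \eqref{eq:rmcount} gives the second.
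\end{proof}

\begin{re}
Even memory $d/8$ leaves at least $2^{4r}$ minimum-weight codewords, while the dense average is $2^{3r+O(\log r)}$. For $m=11$ and $r=5$, every feedforward convolution of memory at most $8$ leaves at least $3\,108\,960$ of them, the number in $\RM(8,5)$. Here $H_0=85\,344$.
\end{re}

For $r\le m/2$, this subcode accounts for the typical exponent up to $O(m)$.

\begin{theo}\label{th:typical}
For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $\nu\ge1$, and let $g$ be uniform among the feedforward convolutions of memory at most $\nu$. With probability at least $1-\epsilon$, for all $m$ and all $2\le r\le m/2$,
\[
r\log^+(d/\nu)\le\log A(d)\le r\log^+(d/\nu)+C_\epsilon m.
\]
\end{theo}
\begin{proof}
The lower bound follows from Theorem~\ref{th:embed} and \eqref{eq:ham}. The upper bound is proved in Appendix~\ref{ap:typical}. We determine which rows can lead a minimum-weight codeword at lengths up to $\nu$, where $g$ is fully random, and transfer this information to all lengths.
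\end{proof}

\subsection{Low-weight codewords under general convolutions}
With feedback, the subcode of Theorem~\ref{th:embed} need not exist. A weaker obstruction remains, since the state takes at most $2^\nu$ values.

\begin{theo}\label{th:lower}
Every convolution of memory at most $\nu$ satisfies
\begin{align}
\log A(d)&\ge(r-\nu)\rho,\label{eq:low0}\\
\log A(2^kd)&\ge\binom{\rho+k+1}{k+1}-\nu-m\qquad(1\le k<r).\label{eq:lowk}
\end{align}
\end{theo}
\begin{proof}
If $\sigma(a)=0$, then $a=gv$ holds exactly in $\F[[D]]$, with $v$ as in \eqref{eq:state}.

For \eqref{eq:low0} we may assume $\nu\le r$. Put $t=\nu+1$. Two of the $2^t$ words of weight one in $\W_t$ have the same state. Their sum is $a=gv$, where $\deg v<2^t$ and $D\mid v$. For each $f\in\RM(m-t,r-\nu)$ we have $vf(x^{2^t})\in\RM(m,r)$. So $af(x^{2^t})$ is a codeword of weight $2|f|$. The minimum weight of $f$ is $d/2$, and \eqref{eq:rmcount} gives \eqref{eq:low0}.

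For \eqref{eq:lowk} put $t=\rho+k+1\le m$. The words of $\C_{k+1,\rho}$ with zero state form a space of dimension at least $\binom t{k+1}-\nu$. Padded with zeros, they lie in $\C_{r,\rho}$. Their average weight is at most $2^{t-1}=2^kd$. By Markov's inequality, a fraction at least $1/(2^{t-1}+1)$ of them have weight at most $2^kd$. This count includes the zero word. As the dimension is in fact at least $\binom t{k+1}+1-\nu$ and $A(2^kd)\ge1$, the bound follows.
\end{proof}

Our main result is that these bounds give the correct order of the memory for every $k$.

\begin{theo}\label{th:main}
For each integer $k\ge0$ there is an integer $C$ with the following property. Put $M=Cm^{k+1}$. Let $p$ and $q$ be independent uniformly random irreducible polynomials of degrees $20M$ and $40M$, and let $g=p/q$. If $\alpha>0$ is fixed and $\alpha m\le r\le m-2$, then with probability tending to $1$ as $m\to\infty$,
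\[
H_k\le A(2^kd)\le(1+2^{-r/2})H_k.
\]
\end{theo}
\begin{proof}
The proof is given in Appendix~\ref{ap:main}, and has the following outline. There are only $O(m^{k+1})$ random bits, so a union bound over all words of weight at most $2^kd$ is not available. We show by induction that a low-weight codeword has equal halves unless it has a short description. By Lemma~\ref{le:split}, a counterexample gives a low-weight word $b$ in a coset $\sigma(a)/q+\C_{j,e}$, where $a$ has a short description.

\emph{Step 1} excludes this when $b$ also has a short description, using the small bias of shift-register sequences.

\emph{Step 2} treats the remaining $b$. A suitable sum of shifts cancels the input of the register on an interval. Cutting the cyclic word there turns membership in the coset into a polynomial identity, whose data take only $2^{O(M)}$ values.

\emph{Step 3} shows that this identity forces $a=0$. Here we use $\deg q-\deg p=\Omega(M)$.

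\emph{Step 4} completes the induction and counts the codewords that remain.
\end{proof}

\begin{co}\label{co:main}
Fix $k\ge0$ and $0<\alpha<1/2$, and let $\alpha m\le r\le(1-\alpha)m$. The least memory of a convolution with $A(2^kd)\le2H_k$ is $\Theta(m^{k+1})$, while a feedforward convolution with this property has memory $\Omega(d)$. Both statements remain true if the requirement is relaxed to $\log A(2^kd)\le Km$, for any fixed $K\ge2^{k+2}$.
\end{co}
\begin{proof}
Theorem~\ref{th:main} gives the upper bound. Since $\log(2H_k)\le2^{k+2}m$, it suffices to prove the lower bounds under the relaxed requirement. For $k=0$, \eqref{eq:low0} gives $\nu\ge r-K/\alpha$. For $k\ge1$, \eqref{eq:lowk} gives $\nu\ge\binom{\rho+k+1}{k+1}-(K+1)m$. In the feedforward case, Theorem~\ref{th:embed} gives $\nu\ge2^{-K/\alpha}d$ for large $m$.
\end{proof}

\begin{re}
Feedback alone is not enough. Suppose $p=1$ and $\deg q<2^s$, where $s\le r$. For $f\in\RM(m-s,r-s)$ we have $qf(x^{2^s})\in\RM(m,r)$, so $f(x^{2^s})$ is a codeword. Hence $\log A(d)\ge(r-s)(\rho+1)$, and in the setting of Corollary~\ref{co:main} such a register needs $\Omega(2^r)$ cells.
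\end{re}

\begin{re}
Theorem~\ref{th:main} is asymptotic. Its constants are large, and it does not provide explicit polynomials for practical lengths.
\end{re}

\section{Conclusion}
For RM codes with $r/m$ bounded away from $0$ and $1$, a convolution can leave asymptotically as few codewords of weight at most $2^kd$ as the best upper-triangular pre-transformation. For fixed $k$, the least memory that achieves this is $\Theta(m^{k+1})$. Feedforward and feedback taps must be used together, since either kind alone requires memory exponential in $m$. The leading constant and an explicit construction remain to be found.

\appendices

\section{}\label{ap:typical}
Call a nonzero word $c\in\W_t$ \emph{minimal} if equality holds in \eqref{eq:mcj}. Its \emph{type} is the set of $l\in\{0,\dots,t-1\}$ for which bit $l$ of $\ord c$ is zero. The codewords of weight $2^e$ in $\C_{j,e}$ are its minimal codewords whose type has $j$ elements.

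A word $(b,b)$ is minimal exactly when $b$ is, and they have the same type. A word of $\W_{t+1}$ with fold $a\ne0$ is minimal exactly when $a$ is minimal and the two halves have disjoint supports. Its type is then that of $a$ with $t$ adjoined. By induction on the length, we obtain:
\begin{itemize}
\item[$(*)$] The complement of the type of a minimal word is the set of $2$-adic valuations of the differences between distinct positions in its support.
\end{itemize}

For a finite set $S$, let $\MN(S)$ be the number of minimal codewords of type $S$ in $\C_{|S|,t-|S|}$. By Lemma~\ref{le:split}, it is the same for all $t>\max S$. We have $\MN(\emptyset)=1$, and $A(d)$ is the sum of $\MN(S)$ over the $r$-subsets of $\{0,\dots,m-1\}$. Put $e(S)=\max S+1-|S|$.

\begin{Le}\label{le:types}
Let $g$ be any convolution, $t=\max S$ and $S'=S\setminus\{t\}$.
\begin{enumerate}
\item If $\MN(S)>0$, then $\MN(S')>0$, and $\MN(S'\cup\{l\})>0$ for each $l\le t$ that exceeds all elements of $S'$.
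\item $\MN(S)\le2^{1+\kappa}\MN(S')$, where $\kappa$ is the number of $l<t$ with $l\notin S'$ and $\MN(S'\cup\{l\})>0$.
\end{enumerate}
\end{Le}
\begin{proof}
Put $j=|S|$ and $e=e(S)$. By Lemma~\ref{le:split}, $\MN(S)$ counts the pairs $(a,b)$ in $\W_t$ such that $a\in\C_{j-1,e}$ is minimal of type $S'$, the support of $b$ lies in that of $a$, and $b+\sigma(a)/q\in\C_{j,e-1}$.

1) The first claim is now immediate. If $t\geq1$ and $t-1\notin S'$, then $a=(a',a')$. The fold $b'$ of $b$ is supported in the support of $a'$, and $b'+\sigma(a')/q\in\C_{j-1,e-1}\subseteq\C_{j,e-2}$. So $(a',b')$ is counted by $\MN(S'\cup\{t-1\})$. Repeating this proves the second claim.

2) For fixed $a$, the admissible words $b$, if there are any, form a coset of the space $\mathcal B$ of codewords of $\C_{j,e-1}$ supported in the support of $a$. This space contains $a$. If $w\in\mathcal B\setminus\{0,a\}$, then $|w|+|a+w|=2^e$ and both terms are at least $2^{e-1}$. So $w$ is minimal with a type of size $j$, and by $(*)$ this type contains $S'$. The dimension of $\mathcal B$ is the number of values that $\ord$ takes on its nonzero words, which is at most $1+\kappa$.
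\end{proof}

In particular, for $S=\{i_0<\dots<i_{j-1}\}$,
\begin{equation}\label{eq:trivial}
\log\MN(S)\le\sum_{l<j}(1+i_l-l),
\end{equation}
and $i_l-l$ is nondecreasing in $l$, with last value $e(S)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:typical}]
Let $s$ be the integer with $2^s\le\nu<2^{s+1}$, so that $g$ is a uniform unit of $\W_s$. Let $S\subseteq\{0,\dots,s-1\}$, $j=|S|\ge2$ and $e=e(S)$. A minimal word of type $S'$ and length $2^{\max S}$ is the fold of $2^{2^e}$ minimal words. By \eqref{eq:pi} and \eqref{eq:trivial},
\[
\E\MN(S)=2^{2^e-R(j,e-1)}\,\E\MN(S')\le2^{2^e-R(j,e-1)+(j-1)(e+1)}.
\]
Both $R(2,e-1)$ and $R(3,e-2)$ are $2^{e+1}-O(e^3)$. So \eqref{eq:pascal} gives $R(j,e-1)\ge\frac32(j-1)2^e$ for all large $e$ and all $j\ge2$. There are at most $2^{j+e}$ sets with given $j$ and $e$, and
\[
\sum_{e\ge K}\sum_{j\ge2}2^{j+e+(j-1)(e+1)-(j-1)2^{e-1}}\le\epsilon
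\]
for a large $K=K(\epsilon)$. Thus, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:good}
S\subseteq\{0,\dots,s-1\},\quad|S|\ge2,\quad\MN(S)>0\quad\Longrightarrow\quad e(S)<K.
\end{equation}
Assume \eqref{eq:good}. If $s<K+2$, the theorem follows from \eqref{eq:trivial}, so let $s\ge K+2$.

Let $S=\{i_0<\dots<i_{j-1}\}$ be any set with $j\ge2$ and $\MN(S)>0$, and let $J$ be the number of its elements that are at most $s-2$. Suppose $0<J<j$. Lemma~\ref{le:types} gives $\MN(\{i_0,\dots,i_{J-1},s-1\})>0$, and then \eqref{eq:good} gives $J\ge s-K\ge2$. In particular, $J=1$ never occurs.

Now let $j=r$ and $S\subseteq\{0,\dots,m-1\}$, so that $i_l-l\le\rho$.

\emph{case 1}: $J=r$. Then $e(S)<K$, and \eqref{eq:trivial} gives $\log\MN(S)\le Kr$.

\emph{case 2}: $s-K\le J<r$. For $l<J$ we have $i_l-l\le s-1-J<K$. Using \eqref{eq:trivial} and $r\le\rho$,
\[
\log\MN(S)\le Kr+(r-s+K)(\rho+1)\le r(\rho-s)+O(Km).
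\]

\emph{case 3}: $J=0$. Apply part 2 of Lemma~\ref{le:types} as the elements of $S$ are adjoined in increasing order. The first contributes a factor of at most $2^m$. At each later step, no integer below $s-1$ is counted by $\kappa$, since it would give a set with $J=1$. Hence $\kappa\le\rho-s+1$, and $\log\MN(S)\le m+r(\rho-s+2)$.

Summing over at most $2^m$ sets completes the proof.
\end{proof}

\section{}\label{ap:main}
We prove Theorem~\ref{th:main}. Put $\mu=20M$, $\nu=40M$ and $j_0=k+12$. The constant $C\ge100$ is large in terms of $k$, and $m$ is large in terms of $k$, $C$ and $\alpha$. In particular, $m\le M/100$ and $2\nu\le N$. We abbreviate ``with probability tending to $1$'' as w.h.p.

There are at least $2^l/(2l)$ irreducible binary polynomials of degree $l$. Hence, for a fixed nonzero $f$ of degree at most $2N$,
\begin{equation}\label{eq:div}
\Pr(p\mid f)\le4N2^{-\mu},\qquad\Pr(q\mid f)\le4N2^{-\nu}.
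\end{equation}
The same bounds hold for the reciprocals of $p$ and $q$, taken in either $x$ or $D$.

By a \emph{pair} we mean $(j,e)$ with $j\ge k+2$, $e\ge0$ and $j+e\le m$. A word of $\W_{j+e}$ is \emph{low} at $(j,e)$ if its weight is at most $2^{e+k}$. Since $\sum_{l\le w}\binom nl\le(4n/w)^w$ for $0<w\le n$, there are at most $2^{\Phi(j,e)}$ low words, where
\[
\Phi(j,e)=2^{e+k}(j-k+2).
\]
A pair is \emph{light} if $\Phi(j,e)\le M$. It is \emph{short} if $j<j_0$ and $2^e\le\nu^2$. Every pair $(j,0)$ is light.

A \emph{light seed} is a nonzero word that is low at a light pair. There are at most $2^{2M}$ light seeds, and they do not depend on $g$. A \emph{short seed} is a nonzero codeword of $\C_{j,e}$ for a short pair $(j,e)$. Note that
\begin{equation}\label{eq:short}
\dim\RM(j+e,j)=O(\log^{j_0}m)=o(m)\qquad(j\le j_0,\ 2^e\le\nu^2).
\end{equation}

\subsection*{Step 1: Cosets at light pairs}
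The following lemma is a form of the shift-register construction of small-bias spaces due to Alon, Goldreich, H{\aa}stad and Peralta \cite{aghp}.

\begin{Le}\label{le:bias}
Fix a nonzero polynomial $c$ and a set $J$ of integers in $[\ord c,2N)$. The probability that the coefficient of $D^l$ in $c/g$ vanishes for all $l\in J$ is at most $4\nu(2^{-|J|}+4N2^{-\mu})$.
\end{Le}
\begin{proof}
First let $q$ be uniform among all polynomials of degree at most $\nu$, and write $q/p=\sum\gamma_iD^i$. The coefficients in question are linear forms in $\gamma_0,\dots,\gamma_{2N-1}$. They are independent, because they form a triangular system.

Let $\sum\lambda_i\gamma_i$ be a nonzero form. The series $f/p$ with $\deg f<\mu$ are all the solutions of the recurrence defined by $p$. So the form vanishes for every $q$ only if the reciprocal of $p$ in $D$ divides $\sum\lambda_iD^i$. Otherwise the form is an unbiased bit. By \eqref{eq:div} and character expansion, the probability that all $|J|$ forms vanish is at most $2^{-|J|}+4N2^{-\mu}$.

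Finally, condition on $q$ being irreducible of degree $\nu$. This event has probability at least $1/(4\nu)$.
\end{proof}

\begin{Le}\label{le:light}
W.h.p., the following holds. If $a$ is a light seed, $j\ge j_0$, $M/2<\Phi(j,e)\le M$ and $b$ is low at $(j,e)$, then $b+\sigma(a)/q\notin\C_{j,e}$.
\end{Le}
\begin{proof}
Since $2^{e+k}(m+2)>M/2$ and $C$ is large, we have $e\ge j_0+3$. Hence $R(j_0,e)$ and $R(j_0+1,e-1)$ are both at least $2^{j_0+e-1}$. By \eqref{eq:pascal},
\[
R(j,e)\ge(j-j_0+1)2^{j_0+e-1}\ge\frac{2^{11}}{14}\Phi(j,e)>70M.
\]
Let $n'$ be the length of $a$. As in \eqref{eq:split}, the condition $b+\sigma(a)/q\in\C_{j,e}$ says that $R(j,e)$ specified coefficients of $(a+D^{n'}b)/g$ vanish. Their indices lie in $[n',2N)$, and $\ord(a+D^{n'}b)<n'$. Apply Lemma~\ref{le:bias} and sum over the at most $2^{4M}$ choices of $(a,j,e,b)$.
\end{proof}

\subsection*{Step 2: From a coset to a polynomial identity}
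The \emph{bias} of a word $z$ of length $L$ is $1-2|z|/L$. Put $\ell=k+3$ and $\beta=2^{-2^\ell-1}$. Call $z$ \emph{exceptional} if its length $L$ is a power of two in $[\nu^{3/2},N]$, its bias is at least $\beta$, and the coefficients of $x^\nu,\dots,x^{L-1}$ in $qz$ vanish. Let $\mathcal Z_q$ consist of $0$ and the polynomials $\lfloor qz/x^L\rfloor$ for exceptional $z$. This set does not depend on $p$.

\begin{Le}\label{le:exc}
W.h.p., $|\mathcal Z_q|\le2^M$.
\end{Le}
\begin{proof}
For fixed $L$, the vanishing conditions define a code $\Lambda$ of dimension $\nu$. Its dual consists of the multiples of the reciprocal $q^*(x)$ of degree less than $L$. Let $s=2\lceil2\nu/\log\nu\rceil\le\nu$, and let $i_1,\dots,i_s$ be independent uniform positions. Then
\[
\sum_{z\in\Lambda}(1-2|z|/L)^s=2^\nu\Pr_{i_1,\dots,i_s}\bigl(q^*\mid x^{i_1}+\dots+x^{i_s}\bigr).
\]
The polynomial $x^{i_1}+\dots+x^{i_s}$ is zero only if the positions can be matched in equal pairs. This has probability at most $(s/L)^{s/2}\le\nu^{-s/4}\le2^{-\nu}$. By \eqref{eq:div}, the mean of the displayed sum over $q$ is at most $1+4N$. As $s$ is even, the expected number of exceptional words is at most $m(1+4N)\beta^{-s}=2^{m+o(M)}$. Markov's inequality completes the proof.
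\end{proof}

Call $(j,e)$ a \emph{boundary pair} if one of the following holds:
\[
\text{(I)}\ \ j=j_0,\ \ \Phi(j,e)>M/2,\ \ 2^e\le\nu^2;\qquad\qquad
\text{(II)}\ \ j=k+2,\ \ 2^e>\nu^2/2.
\]
For (II) we use iterated derivatives, which Kaufman, Lovett and Porat \cite{klp} used to count low-weight RM codewords.

\begin{Le}\label{le:cut}
There is a set $\mathcal H$ of at most $2^{5M}$ triples $(n,h,\tilde v)$, independent of $p$ and $q$, in which $n\le N$, the polynomials $h\ne0$ and $\tilde v$ have degree less than $n$, and $\ord h<n/2$, such that w.h.p.\ the following holds.

Let $(j,e)$ be a boundary pair and $n=2^{j+e}$. Suppose that $b$ is low at $(j,e)$, $\sigma$ is a polynomial of degree less than $\nu$, and $b+\sigma/q\in\C_{j,e}$. Then there are $(n,h,\tilde v)\in\mathcal H$ and $\zeta\in\mathcal Z_q$ such that
\begin{equation}\label{eq:cut}
q\tilde b+p\tilde v+h\sigma=D^n\zeta,\qquad\text{where }\tilde b=hb\bmod D^n.
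\end{equation}
\end{Le}
\begin{proof}
In this proof, coefficients are taken in powers of $x$. There is $v\in\RM(j+e,j)$ with
\begin{equation}\label{eq:cyc}
qb+pv\equiv\sigma\pmod{x^n+1}.
\end{equation}
We shall find $h$ with $\deg h\le n-\nu$ such that $\tilde v=hv\bmod(x^n+1)$ has degree less than $n-\nu$. The left side of \eqref{eq:cut} is then a multiple of $x^n+1$, in which only $q\tilde b$ has terms of degree $n$ or more. Hence \eqref{eq:cut} holds with $\zeta=\lfloor q\tilde b/x^n\rfloor$, which depends only on $q$ and the last $\nu$ coefficients of $\tilde b$.

\emph{case (I)}: Here $|b|\le2^{-12}n$ and $n=2^{12}\Phi(j_0,e)/14>3\nu$. There are at least $n/(6\nu)$ disjoint intervals of length $3\nu$ in $[0,n)$. On one of them, say $[y-3\nu,y)$, the density of $b$ is at most $2^{-11}$. The number of such patterns on an interval is at most $2^{13\cdot3\nu/2^{11}}\le2^M$.

By \eqref{eq:cyc}, the coefficients of $qb+pv$ in $[y-2\nu,y)$ vanish. View this as a homogeneous linear system in the coefficients of $(q,p)$. It is determined by $e$, $y$, $v$ and the pattern of $b$ on the interval. By \eqref{eq:short}, at most $2^{M+2m}$ systems are possible. The random $(q,p)$ satisfies a fixed system of rank at least $2M$ with probability at most $16\mu\nu2^{-2M}$. So w.h.p.\ every one of these systems that it satisfies has rank less than $2M$.

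Such a system has solutions $(h_1,0)$ and $(0,h_2)$, where $h_1$ and $h_2$ are nonzero and of degree less than $2M$. Both $h_1h_2b$ and $h_1h_2v$ then vanish on $[y-\nu,y)$. Reduction modulo $x^n+1$ does not affect these positions. Take $h=x^{n-y}h_1h_2$. Then $\deg h\le n-\nu$ and $\ord h<4M<n/2$, and the last $\nu$ coefficients of $\tilde b$ and $\tilde v$ vanish. Thus $\zeta=0$. The triple is determined by $e$, $y$, $v$ and $h_1h_2$, so it lies in a fixed set of size at most $2^{4M+2m}$.

\emph{case (II)}: Here $|b|\le n/4$. Put $u=2^\ell+\ell+2$, and divide the positions into $2^u$ consecutive blocks of length $L=n/2^u\ge\nu^{3/2}$. Identify the block numbers with $\F^u$. Let $f_i(y)=(-1)^{b_{yL+i}}$ for $0\le i<L$. For independent uniform $y,y_1,\dots,y_\ell\in\F^u$,
\[
\E_i\,\E_{y,y_1,\dots,y_\ell}\prod_{\epsilon\in\F^\ell}f_i\Bigl(y+\sum_l\epsilon_ly_l\Bigr)
\ge\E_i\bigl(\E_yf_i(y)\bigr)^{2^\ell}\ge2^{-2^\ell}=2\beta.
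\]
The first inequality is the monotonicity of the Gowers norms \cite{gowers}, which follows from repeated use of Cauchy--Schwarz. The second follows from convexity.

Let $y_0$ be the unit vector of the most significant bit. The probability that $y_0,y_1,\dots,y_\ell$ are linearly dependent is at most $2^{\ell+1-u}=\beta$. Hence there is an affine subspace $\omega\subseteq\F^u$ of dimension $\ell$, with $\omega+y_0\ne\omega$, such that the sum $z$ of the blocks of $b$ indexed by $\omega$ has bias at least $\beta$. The corresponding sum for $v$ is zero, since $v$ is a Boolean function of degree at most $\ell-1$. Take
\[
h=\sum_{y\in\omega}x^{(2^u-1-y)L}.
\]
Then $\deg h\le n-L$, the last block of $\tilde v$ is zero, and the last block of $\tilde b$ is $z$. Comparing coefficients in $[n-L+\nu,n)$ in \eqref{eq:cut} shows that $z$ is exceptional. So $\zeta=\lfloor qz/x^L\rfloor\in\mathcal Z_q$. The halves of $h$ differ, which gives $\ord h<n/2$.

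It remains to count the triples. As $h$ is a sum of an even number of powers of $x^L$, it is divisible by $D^L$. So $\tilde v$ is determined by $h$ and $v\bmod D^{n-L}$. An information index below $n-L$ has at most $k+2$ zero bits, one of which is among its $u$ most significant bits. There are at most $um^{k+1}\le M$ such indices. The triple therefore lies in a fixed set of size at most $m2^{2^u}2^M$.
\end{proof}

\subsection*{Step 3: Cosets at boundary pairs}
\begin{Le}\label{le:heavy}
W.h.p., the following holds. Let $a$ be a seed or zero, and let $b$ be low at a boundary pair $(j,e)$. If $b+\sigma(a)/q\in\C_{j,e}$, then $a=0$ and $b$ has equal halves.
\end{Le}
\begin{proof}
Assume the conclusions of Lemmas~\ref{le:exc} and~\ref{le:cut}, and apply the latter with $\sigma=\sigma(a)$. By \eqref{eq:div}, w.h.p.\ $q$ divides no $h$ occurring in $\mathcal H$. Let $n'$ be the length of $a$ and $v'=a/g\bmod D^{n'}$. Put
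\[
X=\frac a{D^{n'}},\qquad V'=\frac{v'}{D^{n'}},\qquad V=\frac{\tilde v}h,\qquad Z=\frac{D^n\zeta}h.
\]
The denominators are invertible modulo $q$. Equations \eqref{eq:state} and \eqref{eq:cut} give
\begin{equation}\label{eq:two}
\sigma=qX+pV',\qquad\sigma\equiv pV+Z\pmod q.
\end{equation}
We show that w.h.p.\ these relations force $V=V'$, for all choices of the data.

\emph{case 1}: $a$ is a short seed or zero. By \eqref{eq:short}, $V'$ belongs to a fixed set of size $2^{o(m)}$. By \eqref{eq:div}, w.h.p.\ $q$ divides none of the nonzero numerators $\tilde vD^{n'}+v'h$ of $V+V'$. Fix such a $q$. If $V\ne V'$, at most one $p$ satisfies $p(V+V')\equiv Z\pmod q$, because $\mu<\nu$. The total probability of these $p$ is at most $2^{6M+o(m)}\cdot2\mu2^{-\mu}=o(1)$.

In the other two cases $a$ is a light seed. For fixed $q$ there are at most $2^{8M}$ choices of $a$, $(n,h,\tilde v)$ and $\zeta$, and the list of choices does not depend on $p$. Call $V$ \emph{small} if $V=f_1/f_2$ for polynomials with $\deg f_1<\mu$, $f_2\ne0$ and $\deg f_2<10M$.

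\emph{case 2}: $V$ is not small. Then $f_2\tilde v+f_1h\ne0$ for all such $f_1,f_2$. The probability that $q$ divides one of these polynomials, for some triple with $V$ not small, is at most $2^{5M}2^{30M}\cdot4N2^{-40M}=o(1)$. Fix a $q$ that divides none. The space
\[
U=\{f:\ \deg f\le\mu,\ \deg(fV\bmod q)<\mu\}
\]
then contains no nonzero polynomial of degree less than $10M$. So it has codimension at least $10M$ among the polynomials of degree at most $\mu$.

Since $\deg v'<n'$, the first relation in \eqref{eq:two} gives $\deg(\sigma+\lfloor qX\rfloor)<\mu$. Since $\deg\sigma<\nu$, the second gives $\sigma=(pV+Z)\bmod q$. For each choice of the data, $p$ is therefore confined to one coset of $U$. The total probability is at most $2^{8M}\cdot4\mu2^{-10M}=o(1)$.

\emph{case 3}: $V$ is small. Fix a representation $V=f_1/f_2$ as above, and put $\xi=f_2Z\bmod q$. By \eqref{eq:two},
\[
f_2\sigma+pf_1+\xi=qf_3
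\]
for some polynomial $f_3$. As $2\mu=\nu$, we have $\deg f_3<10M$. Substituting $\sigma=qX+pV'$ gives
\[
p\,(f_1D^{n'}+f_2v')=D^{n'}\xi+q\,(f_3D^{n'}+f_2a).
\]
If $V\ne V'$, the left side is nonzero. The right side has degree less than $2N$, and is determined by $q$, $f_3$ and the chosen data. By \eqref{eq:div}, the total probability over $p$ is at most $2^{8M}2^{10M}\cdot4N2^{-20M}=o(1)$.

We may thus assume $V=V'$. Now \eqref{eq:cut} reads $q(\tilde b+hX)=D^n\zeta$. Hence $q\mid\zeta$. Since $\deg\zeta<\nu$, we get $\zeta=0$ and $\tilde b=hX$.

If $a\ne0$, then $\ord\tilde b=\ord h+\ord a-n'<\ord h$. This contradicts $\tilde b\equiv hb\pmod{D^n}$. So $a=0$ and $D^n\mid hb$. Since $\ord h<n/2$, it follows that $D^{n/2}\mid b$, that is, $b$ has equal halves.
\end{proof}

\subsection*{Step 4: The induction and the count}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume the conclusions of Lemmas~\ref{le:light} and~\ref{le:heavy}. We claim that if $(j,e)$ is neither light nor short, then every low codeword of $\C_{j,e}$ has equal halves. We use induction on $j$. For $j=k+2$ we have $2^e>\nu^2$, and the claim is Lemma~\ref{le:heavy} with $a=0$.

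Let $j>k+2$, and suppose that a low codeword $c\in\C_{j,e}$ has a nonzero fold. The fold is a low codeword of $\C_{j-1,e}$. By repeated use of the induction hypothesis, it is a repetition of a seed $a$ at a pair $(j-1,e')$. Let $b$ be the half of $c$ of smaller weight. Then $b$ is low at $(j,e-1)$, and Lemma~\ref{le:split} gives $b+\sigma(a)/q\in\C_{j,e-1}$. By folding $b$, we obtain for each $k+2\le i\le j$ a word $b_i$ that is low at $(i,e-1)$ and satisfies
\[
b_i+\sigma(a)/q\in\C_{i,e-1}.
\]

If $2^e>\nu^2$, then $(k+2,e-1)$ is a boundary pair, contrary to Lemma~\ref{le:heavy}. Otherwise $j\ge j_0$, because $(j,e)$ is not short. Also $\Phi(j,e-1)>M/2$, because $(j,e)$ is not light. Let $i$ be the least integer in $[j_0,j]$ with $\Phi(i,e-1)>M/2$. If $i=j_0$, then $(i,e-1)$ is again a boundary pair. If $i>j_0$, then $\Phi(i,e-1)\le2\Phi(i-1,e-1)\le M$, and $a$ is a light seed because $j-1\ge j_0$. This contradicts Lemma~\ref{le:light} and proves the claim.

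For large $m$ we have $r\ge j_0$. So every codeword counted by $A(2^kd)-H_k$ is a repetition of a low codeword with unequal halves in some $\C_{r,e}$, where $e\ge3$ and $(r,e)$ is light. Let $Y$ be the number of these shorter codewords. We bound its unconditional expectation. By Lemma~\ref{le:bias},
\begin{equation}\label{eq:Y}
\E Y\le4\nu\sum_{e}\sum_c\pi_{r,e}(c)+o(1),
\end{equation}
where $c$ runs over the low words with unequal halves. The error terms sum to at most $2^{2M}\cdot16\nu N2^{-\mu}$.

1) Let $e\ge4$. Since $e=O(\log m)$ and $r\ge\alpha m$,
\[
R(r,e-1)\ge\binom{r+e-1}{e-2}\ge2^{e-4}\binom{r+3}2\ge2\Phi(r,e).
\]
By \eqref{eq:pi}, the inner sum in \eqref{eq:Y} is at most $2^{-\Phi(r,e)}\le2^{-r}$.

2) Let $e=3$. Put $w=2^{k+3}$ and $n_j=2^{j+2}$. For $j\ge0$ define
\[
\Sigma_j=\sum_{c\in\W_{j+3},\ 0<|c|\le w}\pi_{j,3}(c)\,n_j^{1-|c|/2},
\]
and let $\Sigma_j'$ be the part of this sum over words with unequal halves. An extended Hamming code of length $n_j$ has at most $n_j^{l-1}$ words of weight $l$. Hence the words with equal halves contribute at most $w$ to $\Sigma_j$.

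A nonzero word $a$ is the fold of at most $2^{|a|}n_j^l$ words of weight $|a|+2l$. Also $2^{-R(j,2)}=1/(2n_j)$, and $\pi_{j-1,3}(a)>0$ implies $|a|\ge2$. So \eqref{eq:pi} gives
\[
\Sigma_j'\le\frac{w2^w}{n_j}\Sigma_{j-1},\qquad\Sigma_j\le w+\Sigma_j'.
\]
It follows that $\Sigma_j$ is bounded in terms of $k$, and that $\Sigma_r'=O(2^{-r})$. By \eqref{eq:ham}, the inner sum in \eqref{eq:Y} is at most $n_r^{w/2-1}\Sigma_r'=O(2^{-r}H_k)$.

Therefore $\E Y=O(\nu2^{-r}H_k)$. By Markov's inequality, $Y\le2^{-r/2}H_k$ w.h.p. Together with \eqref{eq:ham}, this proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
\bibitem{tv} I. Tal and A. Vardy, ``List decoding of polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
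\bibitem{pac} E. Ar{\i}kan, ``From sequential decoding to channel polarization and back again,'' arXiv:1908.09594, 2019.
\bibitem{lzg} B. Li, H. Zhang, and J. Gu, ``On pre-transformed polar codes,'' arXiv:1912.06359, 2019.
\bibitem{avg} Y. Li, H. Zhang, R. Li, J. Wang, G. Yan, and Z. Ma, ``On the weight spectrum of pre-transformed polar codes,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{li} Y. Li, Z. Ye, H. Zhang, J. Wang, G. Yan, and Z. Ma, ``On the weight spectrum improvement of pre-transformed Reed-Muller codes and polar codes,'' arXiv:2307.06599, 2023.
\bibitem{ry} M. Rowshan and J. Yuan, ``On the minimum weight codewords of PAC codes: The impact of pre-transformation,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~4, 2023.
\bibitem{dr} V.-F. Dr\u{a}goi and M. Rowshan, ``Algebraic properties of PAC codes,'' arXiv:2601.10262, 2026.
\bibitem{zunker} A. Zunker, M. Geiselhart, and S. ten Brink, ``Enumeration of minimum weight codewords of pre-transformed polar codes by tree intersection,'' in \emph{Proc. CISS}, 2024; arXiv:2311.17774.
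\bibitem{tg} T. Tonnellier and W. J. Gross, ``On systematic polarization-adjusted convolutional (PAC) codes,'' arXiv:2011.03177, 2020.
\bibitem{turbo} S. Benedetto and G. Montorsi, ``Unveiling turbo codes: Some results on parallel concatenated coding schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~2, 1996.
\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{mcj} J. L. Massey, D. J. Costello, and J. Justesen, ``Polynomial weights and code constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~1, 1973.
\bibitem{moradi} M. Moradi, ``Polarization-adjusted convolutional (PAC) codes as a concatenation of inner cyclic and outer polar- and Reed-Muller-like codes,'' \emph{Finite Fields Appl.}, vol.~93, art.~102321; arXiv:2304.01463.
\bibitem{aghp} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, vol.~3, no.~3, 1992.
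\bibitem{klp} T. Kaufman, S. Lovett, and E. Porat, ``Weight distribution and list-decoding size of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
\bibitem{gowers} W. T. Gowers, ``A new proof of Szemer\'edi's theorem,'' \emph{Geom. Funct. Anal.}, vol.~11, no.~3, 2001.
\end{thebibliography}

\end{document}
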